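# Universal correlations at a soft edge of infinite or growing order in unitary matrix models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the eigenvalue correlations of one-cut unitary-invariant ensembles at a soft edge where the density vanishes faster than every power. We assume a regularity condition on the equilibrium density, and an effective potential that is positive beyond the edge and increasing near it. The correlations are then given by one explicit hypergeometric kernel, and the scaled largest eigenvalue has the distribution function $x^{5/144}$ on $[0,1]$. The limit holds along a set of matrix sizes of logarithmic density one, and along all sizes exactly when the width of the edge varies slowly. The same kernel is the large-order limit of the undeformed Painlevé I hierarchy kernels. For densities proportional to $(1-\lambda^2)^{m+1/2}R(\lambda)$, with $R$ a fixed positive polynomial, universality of the largest eigenvalues is uniform over even $m\le m_N$ if and only if $m_N=o(\log N)$.

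---

Invariant random matrices serve as models in fields ranging from nuclear spectra to two-dimensional gravity [1,2]. They can do so because their local eigenvalue statistics retain very little information about the confinement potential. It is therefore natural to ask for the list of possible local laws, and for the range in which each is valid.

We consider the unitary-invariant model, whose eigenvalues $\lambda_1>\dots>\lambda_N$ have density proportional to
$$\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_i e^{-NV(\lambda_i)}. \tag{1}$$
Here $V$ is continuous and $V(\lambda)/\log|\lambda|\to\infty$ as $|\lambda|\to\infty$. The eigenvalues form a determinantal process. Its kernel $K_N$ projects onto the functions $pe^{-NV/2}$ with $\deg p<N$. Let $\rho$ be the equilibrium density [3], and put
$$M(\lambda)=\int_\lambda^\infty\rho,\qquad U(\lambda)=V(\lambda)-2\int\log|\lambda-y|\,\rho(y)\,dy-\text{const}. \tag{2}$$
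The constant is chosen so that the effective potential $U\ge0$ vanishes on the support. Two kinds of soft edge occur for analytic $V$.

- *Regular edge.* The density vanishes like a square root. The scaling limit is the Airy kernel $K^{(0)}$, and the largest eigenvalue follows the Tracy–Widom law [4,5].

- *Multicritical edge of finite order.* The density vanishes with exponent $m+\frac12$, where $m=2,4,\dots$ [6]. Kanzieper and Freilikher [7] argued, for even polynomial potentials, that the limit $K^{(m)}$ depends only on $m$. Claeys and Vanlessen [8] proved this for $m=2$. Dai, Du and Lu [9, Theorem 1.9] proved it for every fixed even $m\ge2$. They assume that $V$ is even and real analytic, that $\rho$ is a positive function times $(D^2-\lambda^2)^{m+1/2}$ on $[-D,D]$, and that $U>0$ off the support. Their limit is built from the $m$-th equation of the Painlevé I hierarchy. The associated higher-order Tracy–Widom laws $F_m$ were studied by Claeys, Its and Krasovsky [10]. We set all deformation parameters of the hierarchy to zero.

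In these results $m$ is finite and fixed. But a smooth potential can have an edge of infinite order, and in a polynomial model the order can grow with $N$. Our purpose is to extend multicritical universality to both situations. They are governed by the kernel
$$K^{(\infty)}(x,y)=\frac{(1-y)\,G(x)G'(y)-(1-x)\,G'(x)G(y)}{(xy)^{1/6}\,(x-y)},\qquad 0<x,y<1, \tag{3}$$
where
$$G(x)={}_2F_1\!\left(\tfrac1{12},-\tfrac5{12};1;1-x\right). \tag{4}$$

**Theorem 1.** *The kernel (3) defines a determinantal process on $(0,1)$ whose points accumulate at $0$ and nowhere else. Its density is asymptotic to $1/(6\sqrt3\,\pi x)$ as $x\to0$. Its largest point has the distribution function*
$$F_\infty(x)=x^{5/144},\qquad 0\le x\le1. \tag{5}$$

We say that a rescaled *edge converges to $K^{(\infty)}$* if two things hold. The rescaled kernel must converge to (3) locally uniformly on $(0,1)^2$. For every $k$, the joint law of the $k$ largest rescaled eigenvalues must converge in total variation to that of the $k$ largest points of the limit process.

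Instead of analyticity we assume that the support is one interval, that $\rho$ is positive and $C^1$ in its interior, and that
$$|\rho'|\,\min(M,1-M)\le A\rho^2 \tag{6}$$
there, for some constant $A\ge1$. We refer to these assumptions together as condition (6). The inequality is the Csörgő–Révész condition from the theory of quantile processes [11]. It is affine invariant, and every log-concave density satisfies it with $A=1$.

**Theorem 2 (infinite order).** *Let $V$ be fixed and satisfy (6), and let $D$ be the right endpoint of the support. Suppose that $U$ is positive on $(D,\infty)$ and strictly increasing on some interval $(D,D+\delta)$. For large real $N$ define*
$$M(D-a(N))=U(D+b(N))=\frac1N,\qquad \ell(N)=a(N)+b(N),\qquad x=\frac{\lambda-D+a(N)}{\ell(N)}, \tag{7}$$
*where $a(N),b(N)>0$.*

*(i) In the variable $x$, the edge converges to $K^{(\infty)}$ if and only if $\ell(N/2)/\ell(N)\to1$.*

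*(ii) Suppose only that $\ell(N)=N^{-o(1)}$, as is the case when $\rho$ vanishes at $D$ faster than every power. Then the edge converges to $K^{(\infty)}$ along a set of integers $N$ of logarithmic density one.*

For example, take $\rho\propto e^{-1/(1-\lambda^2)}$ on $(-1,1)$ and $U=\lambda^2e^{-1/(\lambda^2-1)}$ outside. Then (2) defines a $C^\infty$ potential, and
$$\mathbb P\Big(\lambda_1\le1+\frac{s}{2\log N}\Big)\longrightarrow\Big(\frac{1+s}2\Big)^{5/144},\qquad -1\le s\le1 .$$

We turn to polynomial models. Fix a polynomial $R$ that is positive on $\mathbb R$. For even $m\ge0$, the probability density
$$\rho_m(\lambda)=Z_m^{-1}(1-\lambda^2)^{m+1/2}R(\lambda),\qquad|\lambda|\le1, \tag{8}$$
is the equilibrium density of a polynomial potential. We use the scaling of [7]:
$$\lambda=1+\ell_{N,m}\,s,\qquad \ell_{N,m}=\frac12\Big(\frac{2Z_m}{\pi NR(1)}\Big)^{1/\nu},\qquad \nu=m+\tfrac32 . \tag{9}$$
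We normalize $K^{(m)}$ as the limit of the kernel in the variable $s$ at fixed $m$. Proposition 2 below shows that this limit exists and does not depend on $R$. By the theorem of [9], applied with $R=1$, it is the Painlevé kernel in the normalization of [10]. That identification is not used in our proofs.

Fix $k\ge1$. Let $\mathbb P_{N,m}$ be the law of the $k$ largest eigenvalues in the variable $s$, and let $\mathbb P_m$ be the corresponding law for $K^{(m)}$.

**Theorem 3 (growing order).** *For the models (8), with $m$ even, the following hold.*

*(i) If $m\to\infty$ and $m=o(\log N)$, the edge converges to $K^{(\infty)}$ in the variable $x=(1+s)/2$.*

*(ii) As $m\to\infty$, $2K^{(m)}(2x-1,2y-1)\to K^{(\infty)}(x,y)$ locally uniformly on $(0,1)^2$, and the laws of the $k$ largest points converge in total variation. In particular, $F_m(s)\to\big(\frac{1+s}2\big)^{5/144}$ for $|s|\le1$.*

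*(iii) $\max_{m\le m_N}\|\mathbb P_{N,m}-\mathbb P_m\|_{\rm TV}\to0$ if and only if $m_N=o(\log N)$. If $m\sim c\log N$ with $0<c<\infty$, no increasing affine rescaling of $\lambda_1$ converges in law to (5).*

The proofs use the extremal property of reproducing kernels, in the spirit of Lubinsky and Levin [12], and the classical discretization of logarithmic potentials [13]. The closest precedent we know for the mechanism is two-dimensional: Szegő-type kernels describe the outliers of a planar Coulomb gas on an exterior curve where the effective potential vanishes [14]. A large-order limit of a different multicritical family, arising from unitary matrix integrals and random partitions, is discussed in [15].

**A.** We begin with estimates that do not depend on the order of the edge. In parts A and B the scaling is absorbed into the potential. Thus we consider potentials $V_N$ that satisfy (6) with a common $A$. The index $N\ge2$ may run through a subsequence, and we often omit it.

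Put $n=NM$ and $W=e^{-NU}$. Then $W\le1$, with equality on the support. Let $t$ be the decreasing inverse of $n$, which maps $[0,N]$ onto the support. Condition (6) becomes
$$|t''(u)|\le\frac{A\,|t'(u)|}{\min(u,N-u)}. \tag{10}$$
To the *cell* $[j-1,j]$, $1\le j\le N$, we attach
$$u_j=j-\tfrac12,\quad \xi_j=t(u_j),\quad d_j=|t'(u_j)|,\quad \kappa_j=\min(u_j,N-u_j),\quad D_j(z)=|z-\xi_j|/d_j .$$
For $\operatorname{Im}z\ge0$, with arguments taken in $[0,\pi]$, define
$$g(z)=\int_0^N\log(z-t(u))\,du,\qquad q(z)=\prod_j(z-\xi_j),\qquad E=qe^{-g}=\exp\sum_j\Delta_j,$$
$$\Delta_j(z)=\int_{j-1}^j\big[\log(z-\xi_j)-\log(z-t(u))\big]\,du .$$
On the real axis $\operatorname{Im}g=\pi n$, so $Q=qe^{-\operatorname{Re}g}=Ee^{i\pi n}$ is real there.

**Lemma 1.** *Let $\operatorname{Im}z\ge0$ and $v=n(\operatorname{Re}z)$. The following hold with positive constants depending only on $A$.*

*(a) $\operatorname{Re}\Delta_j\le C$, and $|\Delta_j|\le CD_j^{-c}$ if $D_j\ge1$.*

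*(b) $D_j\ge c\min(\kappa_j,|u_j-v|)$. For $B\ge B_0$, the sum of $|\Delta_j|$ over all $j$ with $\min(\kappa_j,|u_j-v|)\ge B$ is at most $C/B$.*

*(c) $|E|\le C$ and $\operatorname{Re}E\ge0$.*

*Proof.* Integrating (10) gives $|t'(u)|\asymp d_j$ for $|u-u_j|\le\kappa_j/2$. This proves the lower bound on $D_j$. In the same way,
$$d_j\asymp d_{j+1}\asymp\xi_j-\xi_{j+1},\qquad |t'|=d_j\big(1+O(\kappa_j^{-1})\big)\ \text{ on the $j$-th cell if }\kappa_j\ge1. \tag{11}$$
For the indices in (b), Taylor's formula now gives
$$|\Delta_j|\le C(D_j^{-2}+D_j^{-1}\kappa_j^{-1})\le C(\kappa_j^{-2}+|u_j-v|^{-2}).$$
Summation proves (b).

Let $\omega(u)$ be the distance from $u$ to the nearest integer. On every cell, including the first and the last, (10) gives
$$|t'(u)|\ge cd_j\,\omega^A,\qquad |t(u)-\xi_j|\le Cd_j\,\omega^{-A}. \tag{12}$$
By the first bound, the part of the cell where $|z-t(u)|\le\delta d_j$ has length at most $C\delta^{1/(A+1)}$. Together with the second bound this yields
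$$\int_{j-1}^j\log^2\frac{|z-t(u)|}{d_j}\,du\le C\log^2(2+D_j). \tag{13}$$
In particular $g$ is continuous up to the real axis, and $\operatorname{Re}\Delta_j\le C$ when $D_j\le1$.

Let $D_j\ge1$. Outside a set of length $CD_j^{-1/(2A)}$ we have $|t(u)-\xi_j|\le\frac12d_jD_j^{1/2}$, so the integrand of $\Delta_j$ is $O(D_j^{-1/2})$ there. On the exceptional set we use (13) and the Cauchy–Schwarz inequality. This proves (a).

The sum in (b) omits only $O(B)$ indices, so (a) and (b) give $|E|\le C$. Finally, $u\mapsto\arg(z-t(u))$ is monotone with values in $[0,\pi]$. The error of the midpoint rule is at most half the total variation, so $|\operatorname{Im}\sum\Delta_j|\le\pi/2$. ∎

Let $\mathcal H_N$ consist of the functions $h=pe^{-\operatorname{Re}g}$ on $\mathbb R$, where $p$ is a real polynomial of degree less than $N$. Its norm is given by $\|h\|^2=\int h^2W$. If $\mathcal K_N$ is its reproducing kernel, then by (2)
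$$K_N(x,y)=\sqrt{W(x)W(y)}\;\mathcal K_N(x,y).$$
Write $r=p/q$ and $f=pe^{-g}$, so that $h=rQ$ and $f=rE$. Extend $f$ to the lower half-plane by reflection. It is $O(1/z)$ at infinity and has boundary values $f_\pm=he^{\mp i\pi n}$. Cauchy's formula gives
$$f=\mathcal C\psi,\qquad \psi=\frac{h\sin\pi n}{\pi},\qquad\text{where}\quad \mathcal C\psi(z)=\int\frac{\psi(y)\,dy}{z-y}. \tag{14}$$
The function $\psi$ vanishes off the support, so $\|\psi\|_2\le\|h\|/\pi$. Hence
$$|f(z)|\le\|h\|\,|\operatorname{Im}z|^{-1/2},\qquad \mathcal K_N(x,x)\le\frac1{\pi^2(x-t(0))}\quad\text{for }x>t(0). \tag{15}$$

To carry such bounds across the real axis we use the following fact. It is a consequence of the mean value inequality for $|\varphi|^{1/4}$.

(S) If $\varphi$ is analytic in the disc $|z-z_0|<\delta$ and $|\varphi(z)|\le C_1|\operatorname{Im}z|^{-2}$ there, then $|\varphi(z_0)|\le CC_1\delta^{-2}$.

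The next lemma passes from kernels to the largest eigenvalues.

**Lemma 2.** *Let $I$ be $(0,\infty)$ or $\mathbb R$. Suppose that $\mathcal K_N\to\mathcal K$ locally uniformly on $I^2$, that $W_N\to W$ a.e. on $I$, and that*
$$\sup_Nt_N(0)<\infty,\qquad \lim_{X\to\infty}\limsup_{N\to\infty}\int_X^\infty W_N(x)\,\frac{dx}x=0. \tag{16}$$
*Put $K(x,y)=\sqrt{W(x)W(y)}\,\mathcal K(x,y)$, and suppose that $\int_IK(x,x)\,dx=\infty$. Then the law of the $k$ largest eigenvalues converges in total variation to that of the $k$ largest points of the determinantal process with kernel $K$ on $I$.*

*Proof.* By (15) and (16), $K_N(x,x)\to K(x,x)$ in $L^1(s,\infty)$ for each $s\in I$. The limit operator is locally of trace class and lies between $0$ and $1$, so it defines a determinantal process. This process has finitely many points above each $s\in I$. It has infinitely many in all, because the trace is infinite [16, Theorems 3 and 4].

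The density of the $k$ largest eigenvalues at $x_1>\dots>x_k$ is
$$\sum_{j\ge0}\frac{(-1)^j}{j!}\int_{(x_k,\infty)^j}\det\big[K_N(x_\alpha,x_\beta)\big]_{\alpha,\beta=1}^{k+j}\,dx_{k+1}\cdots dx_{k+j}.$$
Each determinant is at most the product of its diagonal entries. The density therefore converges a.e. on $I^k$ to the same expression with $K$. That expression is a probability density, so Scheffé's lemma applies. ∎

**B.** We now find the limits of the spaces $\mathcal H_N$. In both cases below we exhibit a Hilbert space $\mathcal H$ of functions with two properties.

(L) Every bounded sequence $h_N\in\mathcal H_N$ has a subsequence that converges locally uniformly on $I$ to some $h\in\mathcal H$, with $\|h\|\le\liminf\|h_N\|$.

(R) Every $h$ in a dense subset of $\mathcal H$ is the locally uniform limit on $I$ of some $h_N\in\mathcal H_N$ with $\|h_N\|\to\|h\|$.

These imply that $\mathcal K_N$ converges locally uniformly on $I^2$ to the reproducing kernel of $\mathcal H$. Indeed, let $x_N\to x$ and $y_N\to y$ in $I$. By (L) and (R), the norms of the functionals $h(x_N)\pm h(y_N)$ on $\mathcal H_N$ converge to those of $h(x)\pm h(y)$ on $\mathcal H$. The difference of the two squared norms is $4\mathcal K_N(x_N,y_N)$.

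At an edge of infinite order, any fixed number of the top nodes $\xi_j$ collapse to one point. The limit space is as follows. Let $J=(-L,0)$ with $0<L\le\infty$, and let $0\le W\le1$ be given outside $J$. Let $\mathcal H(J,W)$ consist of the functions $\Psi=\mathcal C\psi$ with real $\psi\in L^2(J)$, with the norm
$$\|\Psi\|^2=2\int_J|\Psi_+|^2+\int_{\mathbb R\setminus J}\Psi^2\,W. \tag{17}$$
Here $\Psi_+=\text{p.v.}\,\mathcal C\psi-i\pi\psi$, and the principal value has norm $\pi\|\psi\|_2$ in $L^2(\mathbb R)$. So the first term of (17) lies between $2\pi^2\|\psi\|_2^2$ and $4\pi^2\|\psi\|_2^2$, and the second is at most $\pi^2\|\psi\|_2^2$. Thus $\mathcal H(J,W)$ is a Hilbert space, and its reproducing kernel satisfies
$$\mathcal K_{J,W}(x,x)\ge\tfrac23\,\mathcal K_{J,0}(x,x),\qquad 0\le\sqrt W\,\mathcal K_{J,W}\sqrt W\le\tfrac13\ \text{ on }L^2(\mathbb R\setminus J). \tag{18}$$

**Proposition 1.** *Suppose that $\xi_1,\xi_2\to0$, $\xi_N\to-L$, $\xi_{N-1}/\xi_N\to1$, and $W_N\to W$ a.e. outside $J$. Then $\mathcal K_N\to\mathcal K_{J,W}$ locally uniformly on $(0,\infty)^2$.*

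*Proof. Step 1: the nodes.* By (11) and (12), $t(u)\to0$ and $t(N-u)/\xi_N\to1$ for each fixed $u>0$. Hence $n\to0$ on $(0,\infty)$, $N-n\to0$ on $(-\infty,-L)$, and $\min(n,N-n)\to\infty$ locally uniformly on $J$. Moreover,
$$\max_j\frac{d_j}{1+|\xi_j|}\to0. \tag{19}$$
For the indices with $\kappa_j\le B$ this follows from (11). For the others, Lemma 1(b) at $z=\xi_1$ gives $d_j\le C|\xi_j-\xi_1|/B$, and $B$ is arbitrary.

By (11), the mean of $e^{2\pi in}$ over the image of an interior cell is $O(1/\kappa_j)$. Together with (19), this shows that
$$e^{2\pi in}\to0\quad\text{weak-* in }L^\infty(J). \tag{20}$$

*Step 2: the function $E$.* By (19), $\min_jD_j\to\infty$ locally uniformly off $\bar J$. Lemma 1 then gives $E\to1$ locally uniformly on $\{\operatorname{Im}z\ge0\}\setminus\bar J$. In particular $Q\to1$ on $(0,\infty)$ and $|Q|\to1$ on $(-\infty,-L)$. We claim that, locally uniformly on $J$,
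$$Q(x)=(2+o(1))\cos\pi n(x). \tag{21}$$
Put $v=n(x)$ and fix a large integer $B$. The cells with $\kappa_j<B$ contribute $o(1)$ to $\sum\Delta_j$, and those in Lemma 1(b) contribute $O(1/B)$. On the cells with $|u_j-v|<B$, (10) gives
$$x-t(u)=|t'(v)|\,(u-v)(1+o(1)),\qquad d_j=|t'(v)|(1+o(1)). \tag{22}$$
Their contribution to $|Q(x)|$ is therefore $1+o(1)$ times
$$\prod_{|u_j-v|<B}|u_j-v|\,\exp\Big(-\int_{j-1}^j\log|u-v|\,du\Big).$$
By Euler's product for the cosine and Stirling's formula, the ratio of this product to $|\cos\pi v|$ tends to $2$ as $B\to\infty$, uniformly in $v$. Since $q(x)$ has the sign of $\cos\pi v$, (21) follows.

*Step 3: property (L).* Let $\|h_N\|$ be bounded. Along a subsequence, the functions $\psi_N$ of (14) converge weakly in $L^2(\mathbb R)$ to some $\psi$. This limit vanishes outside $J$, because $\sin\pi n\to0$ there and $h_N$ is bounded in $L^2$ of the support. Put $\Psi=\mathcal C\psi$. Then $f_N\to\Psi$ off the real axis, and $f_{N,+}\to\Psi_+$ weakly in $L^2$.

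The functions $r_N=f_N/E_N$ are eventually analytic on each compact subset of $\mathbb C\setminus\bar J$. By (15), (S) and Step 2 they are locally bounded there, so they converge locally uniformly to $\Psi$. Hence $h_N\to\Psi$ locally uniformly on $(0,\infty)$, and Fatou's lemma gives
$$\liminf\int_{\mathbb R\setminus J}h_N^2W_N\ge\int_{\mathbb R\setminus J}\Psi^2W.$$

For complex $\eta\in C_c(J)$ put $\varphi_N=2\operatorname{Re}(\eta e^{i\pi n})$. Eventually $W_N=1$ on the support of $\eta$. From $h_N^2\ge2h_N\varphi_N-\varphi_N^2$ and (20) we obtain
$$\liminf\int_Jh_N^2W_N\ge4\operatorname{Re}\int_J\bar\eta\,\Psi_+-2\int_J|\eta|^2 .$$
The supremum of the right side over $\eta$ is $2\int_J|\Psi_+|^2$. This proves (L).

*Step 4: property (R).* Let $\psi\in C_c^\infty(J)$ be real and $\Psi=\mathcal C\psi$. Set
$$r_N(x)=\sum_j\frac{d_j\,\psi(\xi_j)}{x-\xi_j},\qquad h_N=r_NQ\in\mathcal H_N .$$
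This is a Riemann sum. Outside any neighbourhood of $\operatorname{supp}\psi$ we have $r_N\to\Psi$ locally uniformly and $|r_N(x)|\le C/(1+|x|)$.

Let $x$ lie in a compact subset of $J$, and put $v=n(x)$. We compare the $j$-th term with the integral of $\psi(y)/(x-y)$ over the image of the $j$-th cell. Only cells whose image meets $\operatorname{supp}\psi$ matter, and for them $\sum d_j^2\to0$. If $|u_j-v|\ge B$, the difference is at most
$$C\big(d_jD_j^{-1}+\kappa_j^{-1}D_j^{-1}+D_j^{-2}\big)\le C\big(d_j^2+\kappa_j^{-2}+|u_j-v|^{-2}\big).$$
These errors sum to $O(1/B)+o(1)$.

By (22), the principal value integral over the remaining cells is $O(1/B)+o(1)$. The remaining terms of $r_N$ equal $(\psi(x)+o(1))/(u_j-v)$. Also $Q(x)/(u_j-v)$ is bounded by (21), and
$$\sum_{|u_j-v|<B}\frac1{u_j-v}=\pi\tan\pi v+O(1/B).$$
Letting $N\to\infty$ and then $B\to\infty$, we get, locally uniformly on $J$,
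$$h_N=2\cos(\pi n)\,\text{p.v.}\,\mathcal C\psi+2\pi\psi\sin(\pi n)+o(1)=2\operatorname{Re}\big(\Psi_+e^{i\pi n}\big)+o(1).$$
With Lemma 1(c), it follows that $|h_N(x)|\le C/(1+|x|)$ on all of $\mathbb R$. Dominated convergence and (20) give $\|h_N\|\to\|\Psi\|$. ∎

For uniformity in the order we also need the limit at fixed order. For even analytic potentials its existence is known [9]. We include a proof under (6), since $R$ need not be even.

**Proposition 2.** *Fix $\nu=m+\frac32$. Suppose that $t_N(u)\to-(\pi\nu u)^{1/\nu}$ for all $u>0$, that $\xi_{N-1}/\xi_N\to1$, and that $W_N(x)\to W(x)=\exp(-2x_+^\nu/\nu)$ a.e. Then $\mathcal K_N$ converges locally uniformly on $\mathbb R^2$ to the reproducing kernel $\mathcal K$ of an infinite-dimensional subspace of $L^2(W)$ that depends only on $m$. Moreover, $\mathcal K(x,x)>0$ for all $x$.*

*Proof.* For fixed $j$, the integral of $\log(z-t_N(u))$ over the $j$-th cell converges locally uniformly on $\{\operatorname{Im}z\ge0\}$, by (11) and (13). Also $\Delta_{N-j}\to0$ by Lemma 1(a). Lemma 1(b) controls the other cells. So $E_N$, $Q_N$ and the functions $Q_N(x)/(x-\xi_j)$ converge locally uniformly, with limits that depend only on $m$.

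In the rest of this proof $E,Q,n,\xi_j$ denote the limits. The function $Q$ is bounded and vanishes only at the $\xi_j$, and $Q(x)/(x-\xi_j)$ does not vanish at $\xi_j$. Lemma 1 also gives $E(iy)\to1$ as $y\to\infty$.

Let $\mathcal H$ consist of the functions $h=rQ\in L^2(W)$ such that $r$ is real meromorphic, has at most simple poles at the $\xi_j$ and no others, and $f=rE$ satisfies (14) in the upper half-plane. Since $\operatorname{Re}(1/E)\ge0$, the Herglotz representation gives $|1/E(z)|\le C(1+|z|^2)/\operatorname{Im}z$, and likewise for $E_N$. Thus, both in $\mathcal H$ and in $\mathcal H_N$,
$$|r(z)|\le C\|h\|\,(1+|z|^2)\,|\operatorname{Im}z|^{-3/2}. \tag{23}$$
On a compact set, multiply $r$ by the finitely many factors $z-\xi_j$ that remove its poles, and apply (S) and Montel's theorem. A bounded sequence then has a locally uniformly convergent subsequence. Relation (14) passes to the limit by weak convergence in $L^2$, and Fatou's lemma bounds the norm. This proves (L). The same argument shows that $\mathcal H$ is complete and has continuous point evaluations.

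By dominated convergence, finite linear combinations of the functions $Q(x)/(x-\xi_j)$ belong to $\mathcal H$ and have the approximation property in (R). It remains to show that they are dense. We use a standard device from the theory of spaces of entire functions. Let $h=rQ\in\mathcal H$ be orthogonal to all of them, and put
$$\Theta(z)=\int\frac{r(x)-r(z)}{z-x}\,Q(x)h(x)W(x)\,dx .$$
This function is meromorphic, with at most simple poles at the $\xi_j$. Its residue at $\xi_j$ is a multiple of $\langle h,Q/(\cdot-\xi_j)\rangle=0$, so it is entire. Off the real axis,
$$\Theta=\mathcal C[h^2W]-r\,\mathcal C[QhW].$$
By (23), $|\Theta(z)|\le C(1+|z|^2)|\operatorname{Im}z|^{-2}$. By (S), $\Theta$ is a polynomial.

As $y\to\infty$ we have $r(iy)=O(y^{-1/2})$. Since $QhW\in L^2$, we also have $\mathcal C[QhW](iy)=o(y^{-1/2})$. Hence $iy\,\Theta(iy)\to\|h\|^2$. This forces $\Theta=0$ and $h=0$.

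Finally, at each real point some $Q/(\cdot-\xi_j)$ is nonzero, so $\mathcal K(x,x)>0$. ∎

The kernel $K^{(m)}$ is $\sqrt{W(x)W(y)}\,\mathcal K(x,y)$. In particular $K^{(m)}(0,0)>0$. The Bessel-function density proposed in [7] vanishes at $s=0$ when $m\ge2$. That explicit formula therefore cannot hold for these $m$, although the universality asserted there does.

**C.** We next compute the kernel of Proposition 1 and prove Theorem 1.

Take first $J=\mathbb R_-$ and $W=0$. The map $\Psi\mapsto\sqrt{2\zeta}\,\Psi(\zeta^2)$ is an isometry into the Hardy space of the right half-plane. This is clear for $\psi\in C_c^\infty(J)$ and extends by density. The reproducing kernel of that Hardy space is $1/(2\pi(\zeta+\bar\zeta'))$. It pulls back to the Szegő kernel
$$S(x,y)=\frac1{4\pi(xy)^{1/4}(\sqrt x+\sqrt y)}.$$
For $y>0$, $S(\cdot,y)$ is the Cauchy transform of a real function in $L^2(J)$. So $\mathcal K_{J,0}=S$.

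Finite $L$ is reduced to $L=\infty$ by the Möbius map $\Phi(x)=(1+L)x/(x+L)$. It sends $(-L,0)$ onto $\mathbb R_-$ and $(0,1)$ onto itself. With the rational branch of $\sqrt{\Phi'}$ we have
$$\frac{\sqrt{\Phi'(z)}\sqrt{\Phi'(y)}}{\Phi(z)-\Phi(y)}=\frac1{z-y}.$$
Hence $\Psi\mapsto\sqrt{\Phi'}\,\Psi\circ\Phi$ is unitary from $\mathcal H(\mathbb R_-,W)$ onto $\mathcal H(J,W\circ\Phi)$. Together with (18), this gives, for $x>0$,
$$\mathcal K_{J,W\circ\Phi}(x,x)=\Phi'(x)\,\mathcal K_{\mathbb R_-,W}(\Phi(x),\Phi(x))\ge\frac{\Phi'(x)}{12\pi\,\Phi(x)}. \tag{24}$$
For $L=\infty$ this holds with $\Phi(x)=x$. The lower bound is not integrable at $0$. So the trace hypothesis of Lemma 2 holds whenever $W=1$ on $(0,1)$.

Now let $J=\mathbb R_-$ and $W=\mathbf 1_{(0,1)}$, and write $\mathcal K=\mathcal K_{J,W}$. Pairing $S(\cdot,x)$ with $\mathcal K(\cdot,y)$ in (17) gives
$$S(x,y)=\mathcal K(x,y)+\int_0^1S(x,v)\,\mathcal K(v,y)\,dv .$$
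Thus $\mathcal K=1-(1+S)^{-1}$ on $L^2(0,1)$. The unitary change of variable $x=e^{-\sigma}$ turns $S$ into the Wiener–Hopf operator on $L^2(0,\infty)$ with kernel $1/\big(8\pi\cosh\frac{\sigma-\tau}4\big)$. By the reflection formula for $\Gamma$, the symbol of $1+S$ is
$$1+\frac1{2\cosh2\pi\theta}=|\chi(i\theta)|^{-2},\qquad \chi(z)=\frac{\Gamma(z+\frac13)\,\Gamma(z+\frac23)}{\Gamma(z+\frac14)\,\Gamma(z+\frac34)}. \tag{25}$$
Both $\chi$ and $1/\chi$ are bounded and analytic for $\operatorname{Re}z\ge0$.

By Gauss's summation formula, $\chi(z)={}_2F_1(\frac1{12},-\frac5{12};z+\frac13;1)$. Into the terms $j\ge1$ of this series we insert
$$\frac1{(z+\frac13)_j}=\frac1{(j-1)!}\int_0^1x^{z-2/3}(1-x)^{j-1}\,dx .$$
For real $z\ge0$ these terms all have one sign, so we may sum under the integral. The result is
$$\chi(z)=1-\int_0^1x^{z-1}\phi(x)\,dx,\qquad \phi(x)=x^{1/3}G'(x),\qquad \phi(1)=\frac5{144}. \tag{26}$$
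Here $G'(x)=\frac5{144}\,{}_2F_1(\frac{13}{12},\frac7{12};2;1-x)$ is bounded on $[0,1]$.

Let $(Tw)(\sigma)=\int_0^\sigma\phi(e^{\tau-\sigma})w(\tau)\,d\tau$. Under the Laplace transform, $1-T$ is multiplication by $\chi$, so it is invertible. By (25) and Plancherel's theorem, $(1-T^*)(1+S)(1-T)=1$. Therefore
$$1-\mathcal K=(1-T)(1-T^*). \tag{27}$$
In the original variables this reads
$$\sqrt{xy}\,\mathcal K(x,y)=\phi(x/y)-\int_y^1\phi(x/v)\,\phi(y/v)\,\frac{dv}v,\qquad 0<x\le y\le1. \tag{28}$$
The right side equals $\phi(x)$ at $y=1$, and the operator $x\partial_x+y\partial_y$ sends it to $\phi(x)\phi(y)$. These two properties determine it.

We check them for $\sqrt{xy}\,K^{(\infty)}$. With $H(x)=(x-1)G'(x)$, the hypergeometric equation becomes
$$xG'=\frac x{x-1}H,\qquad xH'=\frac13H+\frac5{144}G .$$
So the numerator $\mathcal N=H(x)G(y)-H(y)G(x)$ of (3) satisfies
$$(x\partial_x+y\partial_y)\,\mathcal N=\tfrac13\,\mathcal N+(x-y)\,G'(x)G'(y).$$
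Now $\sqrt{xy}\,K^{(\infty)}=\mathcal N\,(xy)^{1/3}/(x-y)$, and the factor multiplying $\mathcal N$ is homogeneous of degree $-\frac13$. Both properties follow. Hence $\mathcal K=K^{(\infty)}$ on $(0,1)^2$.

*Proof of Theorem 1.* By (18) and (28), the kernel is continuous on $(0,1]^2$ and its operator lies between $0$ and $\frac13$. So it defines a determinantal process. By (25), (28) and Fourier inversion,
$$\lim_{x\to0}xK^{(\infty)}(x,x)=\frac1{2\pi}\int_{\mathbb R}\big(1-|\chi(i\theta)|^2\big)\,d\theta=\frac1{2\pi}\int_{\mathbb R}\frac{d\theta}{1+2\cosh2\pi\theta}=\frac1{6\sqrt3\,\pi}.$$
There are thus infinitely many points, and they accumulate only at $0$.

Put $\Sigma=-\log x$, and let the subscript $\Sigma$ denote compression to $L^2(0,\Sigma)$. Since $T$ is a Volterra operator, (27) gives $1-\mathcal K_\Sigma=(1-T_\Sigma)(1-T_\Sigma^*)$. For Hilbert–Schmidt operators the regularized determinant satisfies [17, Chapter 9]
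$$\det{}_2\big((1-X)(1-Y)\big)=\det{}_2(1-X)\,\det{}_2(1-Y)\,e^{-\operatorname{tr}XY}.$$
Neither $T_\Sigma$ nor $T_\Sigma^*$ has a nonzero eigenvalue, so both determinants on the right equal $1$. Consequently
$$F_\infty(x)=\det(1-\mathcal K_\Sigma)=\exp\big(-\operatorname{tr}\mathcal K_\Sigma-\operatorname{tr}T_\Sigma T_\Sigma^*\big).$$
The operators $\mathcal K_\Sigma$ and $T_\Sigma T_\Sigma^*$ are positive and have continuous kernels. By (28), their diagonals add up to $\phi(1)$. Hence $F_\infty(x)=e^{-5\Sigma/144}=x^{5/144}$. ∎

**D.** It remains to apply these results to the two classes of potentials.

*Proof of Theorem 2.* In the variable (7), for fixed $u>0$ and large $N$,
$$t_N(u)=\frac{a(N)-a(N/u)}{\ell(N)},\qquad W_N(w_N(u))=e^{-u}\quad\text{where}\quad w_N(u)=1+\frac{b(N/u)-b(N)}{\ell(N)}. \tag{29}$$
Also $t_N(0)\le1$. Before scaling, $\xi_{N-1}$ and $\xi_N$ tend to the left endpoint. Since $\ell(N)\to0$, after scaling we have $\xi_N\to-\infty$ and $\xi_{N-1}/\xi_N\to1$. For the same reason, $W_N$ is eventually nonincreasing on each bounded interval.

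Fix a large $y_0$. The function $\Lambda(y)=-\log\ell(e^y)$ is continuous and increasing for $y\ge y_0$. Put
$$\delta_N=\int_{y_0}^\infty e^{-|y-\log N|}\,d\Lambda(y).$$
We first show that the edge converges to $K^{(\infty)}$ along any sequence on which $\delta_N\to0$.

On such a sequence, $\ell(N/u)/\ell(N)\to1$ for each $u>0$. The increments of $a$ and $b$ have the same sign, so $t_N(u)\to0$ and $w_N(u)\to1$. Proposition 1 therefore applies with $L=\infty$ and $W=\mathbf 1_{(0,1)}$, and $W_N\to1$ locally uniformly on $(0,1)$.

To verify (16), substitute $x=\ell(e^y)/\ell(N)$ for $y_0\le y\le\log N$. Then $x\ge w_N(Ne^{-y})$, so $W_N(x)\le\exp(-Ne^{-y})\le e^y/N$. Larger $x$ correspond to $\lambda\ge D+b(e^{y_0})$. Hence
$$\int_1^\infty W_N(x)\,\frac{dx}x\le\delta_N+C\int_{D+b(e^{y_0})}^\infty e^{-NU(\lambda)}\,d\lambda\longrightarrow0 .$$
Lemma 2 and part C now give the convergence of the edge.

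If $\ell(N/2)/\ell(N)\to1$, then $\Lambda(y+1)-\Lambda(y)\to0$, so $\delta_N\to0$. This proves sufficiency in (i).

If $\ell(N)=N^{-o(1)}$, then $\Lambda(y)=o(y)$, and
$$\sum_{N\le X}\frac{\delta_N}N\le C\int_{y_0}^\infty\min(1,Xe^{-y})\,d\Lambda(y)=o(\log X).$$
So $\{N:\delta_N>\epsilon\}$ has logarithmic density zero for every $\epsilon>0$. Letting $\epsilon$ decrease slowly enough with $N$ gives a set of logarithmic density one on which $\delta_N\to0$. This proves (ii).

For necessity in (i), suppose that the edge converges to $K^{(\infty)}$. Since $t_N(1)=0$ and $t_N(0)\le1$, we have $d_1\le C$. Suppose that $d_1\ge c>0$ along a subsequence. Then $t_N(2)\le-c'<0$. For every $h\in\mathcal H_N$, the function
$$f(z)\exp\int_0^2\log(z-t_N(u))\,du=p(z)\exp\Big(-\int_2^N\log(z-t_N(u))\,du\Big)$$
extends analytically to the disc $|z|<c'$. By (13), the real part of the integral on the left is bounded in this disc. By (15) and (S), $\mathcal K_N(x,x)\le C$ for $|x|<c'/2$. This contradicts $K^{(\infty)}(x,x)\to\infty$ as $x\to0$. So $d_1\to0$, and $t_N(u)\to0$ for every $u>0$.

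Suppose next that $w_N(2)\ge1+\epsilon$ along a subsequence. Then $W_N\ge e^{-2}$ on $[1,1+\epsilon]$. By Helly's theorem we may assume that $W_N$ converges on $(0,\infty)$. Proposition 1 and (24) give $K_N(x,x)\ge c>0$ on $[1,1+\epsilon]$. The probability of finding no eigenvalue there is then at most $e^{-c\epsilon}$, which contradicts (5). So $w_N(2)\to1$, and
$$\ell(N/2)/\ell(N)=w_N(2)-t_N(2)\to1.\qquad∎$$

*Proof of Theorem 3.* Let $V'$ be the polynomial part at infinity of $2\pi Z_m^{-1}(z^2-1)^{m+1/2}R(z)$. Then $V'-2\mathcal C\rho_m$ equals that function. Since $m$ is even and $R>0$, it follows that $U$ vanishes on $[-1,1]$ and is positive elsewhere. So $\rho_m$ is the equilibrium density of $V$.

Condition (6) holds uniformly in $m$. To see this, put $\varrho=(1-\lambda^2)^{m+1/2}$. For $0<\lambda<1$, monotonicity and log-concavity give $\int_\lambda^1\varrho\le\min(\varrho,\varrho^2/|\varrho'|)$. Hence
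$$\frac{|\rho_m'|\,M}{\rho_m^2}\le C\Big(\frac{|\varrho'|}{\varrho}+1\Big)\frac1{\varrho}\int_\lambda^1\varrho\le2C,$$
where $C$ depends only on $R$. For $\lambda<0$ the same argument applies to $1-M$.

In the variable $s$ of (9), put
$$I_N(s)=\big|s(1+\ell_{N,m}s/2)\big|^{m+1/2}\,\frac{R(1+\ell_{N,m}s)}{R(1)}.$$
Then
$$n(s)=\frac1\pi\int_s^0I_N\ \text{ on the support},\qquad -\log W_N(s)=2\int_0^sI_N\ \text{ for }s\ge0. \tag{30}$$
In particular $-\log W_N(s)\ge cs^\nu/\nu\ge c's$ for $s\ge2$, uniformly in $m$ and $N$. So (16) holds in all the regimes below.

For fixed $m$ we have $\ell_{N,m}\to0$, and (30) gives the hypotheses of Proposition 2. The rescaled kernel converges locally uniformly to $K^{(m)}$, which is a projection of infinite rank. Lemma 2 gives
$$\|\mathbb P_{N,m}-\mathbb P_m\|_{\rm TV}\to0\qquad(m\text{ fixed}). \tag{31}$$

Now let $m\to\infty$ with $m/\log N\to c\in[0,\infty)$. Since $Z_m\asymp m^{-1/2}$, we have $2\ell_{N,m}\to\gamma=e^{-1/c}<1$, where $\gamma=0$ if $c=0$. Locally uniformly, $I_N\to0$ where $|s(1+\gamma s/4)|<1$, and $I_N\to\infty$ where $|s(1+\gamma s/4)|>1$.

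Let $(s_-,s_+)$ be the component of the first set that contains $0$, and use the variable $x=(s-s_-)/(s_+-s_-)$. By (30), $\xi_1,\xi_2\to0$, and $W_N\to\mathbf 1_{(0,1)}$ locally uniformly on $(0,\infty)\setminus\{1\}$. The same computation at the left edge shows that, before scaling, $\xi_{N-1}$ and $\xi_N$ tend to $-\sqrt{1-\gamma}$, while $\xi_1$ tends to $\sqrt{1-\gamma}$. So Proposition 1 and Lemma 2 apply. If $c=0$, then $L=\infty$. If $c>0$, then $L<\infty$, and the limit weight to the left of $J$ is $\mathbf 1_{(-L-1,-L)}$.

For $c=0$ we have $s_\pm=\pm1$, and part C proves (i).

To prove (ii), choose for each $m$ an integer $N\ge e^{m^2}$ so large that the rescaled kernel is within $1/m$ of $K^{(m)}$ on $[-1,1]^2$, and the distance in (31) is below $1/m$. Then apply (i) to this sequence.

If $m_N=o(\log N)$, every sequence of orders $m\le m_N$ has a subsequence that is constant or tends to infinity. In the first case we use (31), and in the second (i) and (ii). This proves sufficiency in (iii).

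Finally let $0<c<\infty$. In the variable $x$, the largest eigenvalue has a limiting distribution function $F$ on $[0,1]$. By (18) and (24), $0<F(x)<1$ for $0<x<1$. The diagonal of a reproducing kernel decreases when the norm increases. So (24) and (28) give
$$F'(1-)=\mathcal K_{J,W}(1,1)\le\mathcal K_{J,\mathbf 1_{(0,1)}}(1,1)=\frac L{1+L}\cdot\frac5{144}<F_\infty'(1-).$$
Suppose that some increasing affine rescaling of $\lambda_1$ converged to (5). By the convergence of types theorem, $F$ would be an affine image of $F_\infty$. Both supports have the endpoints $0$ and $1$, so $F=F_\infty$, a contradiction.

If $m_N\ne o(\log N)$, we can choose even $m\le m_N$ with $m\sim c\log N$ along a subsequence, for some $0<c<\infty$. Uniform convergence in (iii), combined with (ii), would give exactly such a rescaling. This proves necessity. ∎

In summary, the sequence of soft-edge laws $m=0,2,4,\dots$ has a limiting member, and that member is explicit. It appears when the edge contains a window in which both the expected equilibrium count and the confining energy are negligible. The dense part of the spectrum then acts on the window only through its Szegő kernel, which leads to (3) and (5). For the polynomial models (8), universality persists for all orders $m=o(\log N)$ and fails at $m\asymp\log N$, where the window becomes comparable to the whole spectrum. We have not treated other symmetry classes, supports with several intervals, or deformations of the critical potential.

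## References

[1] M. L. Mehta, *Random Matrices*, 3rd ed. (Elsevier, 2004).

[2] P. Di Francesco, P. Ginsparg and J. Zinn-Justin, Phys. Rep. **254**, 1 (1995).

[3] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields* (Springer, 1997).

[4] C. A. Tracy and H. Widom, Commun. Math. Phys. **159**, 151 (1994).

[5] P. Deift, T. Kriecherbauer, K. T.-R. McLaughlin, S. Venakides and X. Zhou, Comm. Pure Appl. Math. **52**, 1335 (1999); P. Deift and D. Gioev, Comm. Pure Appl. Math. **60**, 867 (2007).

[6] M. J. Bowick and E. Brézin, Phys. Lett. B **268**, 21 (1991).

[7] E. Kanzieper and V. Freilikher, *Novel universal correlations in invariant random-matrix models*, arXiv:chao-dyn/9701006.

[8] T. Claeys and M. Vanlessen, *Universality of a double scaling limit near singular edge points in random matrix models*, Commun. Math. Phys. **273**, 499 (2007).

[9] D. Dai, J.-H. Du and C. Lu, *Asymptotics of Hankel determinants for potentials with singular edge points*, arXiv:2609.26412.

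[10] T. Claeys, A. Its and I. Krasovsky, *Higher order analogues of the Tracy–Widom distribution and the Painlevé II hierarchy*, Comm. Pure Appl. Math. **63**, 362 (2010).

[11] M. Csörgő and P. Révész, Ann. Statist. **6**, 882 (1978).

[12] D. S. Lubinsky, Ann. of Math. **170**, 915 (2009); E. Levin and D. S. Lubinsky, Int. Math. Res. Not. **2011**, 3006.

[13] V. Totik, *Weighted Approximation with Varying Weight*, Lecture Notes in Math. 1569 (Springer, 1994).

[14] Y. Ameur and E. Jahic, *Szegő type correlations for two-dimensional outpost ensembles*, arXiv:2603.06191.

[15] T. Kimura and A. Zahabi, *Unitary matrix models and random partitions: Universality and multi-criticality*, arXiv:2105.00509.

[16] A. Soshnikov, *Determinantal random point fields*, Russian Math. Surveys **55**, 923 (2000).

[17] B. Simon, *Trace Ideals and Their Applications*, 2nd ed. (AMS, 2005).
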